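# Proper Bayes Minimax Estimation in Restricted Location-Scale Families

Claude

*Autonomous unpublished manuscript*

Suppose that a location $\mu$ and a scale $\sigma$ satisfy $\mu\ge c_0\sigma+a_0$ and $\sigma\ge b_0$, where $b_0,c_0\ge0$. For any positive continuous joint density obeying certain moment and tail conditions, we construct generalized Bayes, admissible and minimax estimators of $\mu$ under scaled squared error and of $\sigma$ under entropy loss. Neither symmetry nor independence is assumed. When $b_0>0$, the priors are proper: always for $\sigma$, and for $\mu$ whenever ignorance of $\sigma$ increases the best equivariant risk. In particular, let $b_0>0$ and take a random sample of size $n\ge3$ from a positive, smooth density with a suitable polynomial tail bound. Then $\mu$ has a proper Bayes minimax estimator if and only if the errors are not centered normal.

*Key words and phrases:* Admissibility, characterization of the normal distribution, location-scale family, minimaxity, proper Bayes estimator, restricted parameter.

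## 1. Introduction

The estimation of a lower-bounded location parameter is well understood when the scale is known. Truncating the uniform prior gives an admissible minimax estimator, as Katz (1961) found for the normal distribution and Farrell (1964) for location families under moment conditions. Marchand and Strawderman (2005) placed this estimator in a class of minimax rules. Much less is known when the scale is unknown.

We consider the following problem, formulated by Kubokawa (2004).

**Restricted location-scale family.** The vector $\boldsymbol X=(X_1,\dots,X_n)$, $n\ge2$, has density $\sigma^{-n}f((\boldsymbol x-\mu)/\sigma)$ with $f$ known, and $\theta=(\mu,\sigma)$ belongs to

$$
C=\{(\mu,\sigma)\mid \mu\ge c_0\sigma+a_0,\ \sigma\ge b_0,\ \sigma>0\}\tag{1.1}
$$

for known $a_0\in\mathbb R$, $b_0\ge0$ and $c_0\ge0$. The loss is $(\hat\mu-\mu)^2/\sigma^2$ for the location, and $L_s(\hat\sigma/\sigma)$ with $L_s(t)=t-\log t-1$ for the scale.

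Kubokawa (2004, Theorems 3.1 and 3.3) proved that the best equivariant estimators $\hat\mu^U$ and $\hat\sigma^U$ remain minimax on $C$; see also Marchand and Strawderman (2012). They can take impossible values, and he asked for a class of minimax estimators containing generalized Bayes rules. For the location he obtained one when $f$ is normal and $b_0=c_0=0$, and left the general problem open. Jafari Jozani, Marchand and Strawderman (2014) extended that result to other losses and to a class of spherically symmetric models. They listed admissibility and wider classes of Bayes minimax estimators among the remaining questions. Truncating the invariant prior cannot be the general answer, since it fails even for the normal distribution when $b_0>0$ and $c_0=0$ (Example 2.1).

In Section 2, we construct admissible minimax generalized Bayes estimators of $\mu$ for every restriction (1.1) and every $f$ satisfying the positivity, moment and tail conditions (A1)–(A3) below. Every admissible minimax estimator is a limit of them.

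Section 3 shows that the priors can be proper, although the estimand is one-dimensional and $C$ is unbounded. For comparison, proper Bayes minimax estimators of an unrestricted normal mean with known variance exist in dimension five or more, and no spherically symmetric one exists in lower dimensions (Strawderman (1971, 1972)). Under (A1)–(A3) and $b_0>0$, we prove the following.

- The location has proper Bayes minimax estimators whenever ignorance of $\sigma$ increases the best equivariant risk (Theorem 3.1).
- For random samples of size $n\ge3$, under the smoothness and tail conditions of Theorem 3.2, they exist if and only if the errors are not centered normal.
- The scale always has proper Bayes minimax estimators (Theorem 3.3).

Our estimators are restricted Bayes solutions in the sense of Hodges and Lehmann (1952), and the work lies in controlling the mass of their priors. One ingredient is a risk improvement that decays very slowly as $\mu/\sigma\to\infty$. It uses the information on the scale carried by a ratio of location and scale statistics, an idea of Stein (1964), Brown (1968) and Zidek (1971). The other is a weighted inequality for Bayes risks. It is modeled on the decay estimates of Agmon (1982) for elliptic equations, through the analogy between Bayes risks and energy integrals in Brown (1971).

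The priors are limits of solutions of finite-dimensional convex programs. They are not in closed form and may charge the boundary of $C$. We do not decide whether proper priors are possible when $b_0=0$.

## 2. Generalized Bayes Minimax Estimation of the Location

### 2.1. Assumptions and notation

Let $\boldsymbol Z=(\boldsymbol X-\mu)/\sigma$. The following conditions are assumed throughout.

**(A1)** $f$ is positive and continuous on $\mathbb R^n$.

**(A2)** There are statistics $M$ and $S$ with $M(b\boldsymbol x+a)=bM(\boldsymbol x)+a$ and $S(b\boldsymbol x+a)=bS(\boldsymbol x)$ for $a\in\mathbb R$, $b>0$, such that $S>0$ a.e. and
$$E[M(\boldsymbol Z)^4+S(\boldsymbol Z)^4+S(\boldsymbol Z)^{-1/2}]<\infty .$$

**(A3)** For almost every $\boldsymbol x$, $\ \sup_{u\in\mathbb R,\,v>0}(1+|u|+v)^{n+5}f(u+v\boldsymbol x)<\infty$.

For instance, (A2) and (A3) hold if $(1+\|\boldsymbol z\|)^{n+5}f(\boldsymbol z)$ is bounded, with $M$ and $S$ the sample mean and standard deviation. Heavier tails are covered in Section 3.2.

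We translate the data so that $a_0=0$, and normalize $S$ so that $E[S(\boldsymbol Z)^2]=1$. The letters $c$ and $K$ denote positive finite constants, free of $\theta$, which may change from line to line. Put

$$U_0=(M-\mu)/\sigma,\qquad V=S/\sigma,\qquad \boldsymbol A=(\boldsymbol X-M)/S,\qquad \lambda=\mu/\sigma .$$

The law of $(U_0,V,\boldsymbol A)$ is free of $\theta$, and $\lambda\ge0$ on $C$.

Let $E^*[\,\cdot\,]=E[V^2\,\cdot\,]$. This is expectation under the density $S(\boldsymbol x)^2\sigma^{-n-2}f((\boldsymbol x-\mu)/\sigma)$, which we call the weighted model. The risk is $R(\theta,\hat\mu)=E^*[(\hat\mu-\mu)^2/S^2]$. Thus the generalized Bayes estimator for a prior $\pi$ is the posterior mean in the weighted model,

$$
\hat\mu^\pi(\boldsymbol x)=\frac{\int\mu\,\sigma^{-n-2}f((\boldsymbol x-\mu)/\sigma)\,\mathrm d\pi}{\int\sigma^{-n-2}f((\boldsymbol x-\mu)/\sigma)\,\mathrm d\pi},\tag{2.1}
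$$

and the best equivariant estimator is $\hat\mu^U=M-S\,E^*[U_0/V\mid\boldsymbol A]$. Write

$$U=(\hat\mu^U-\mu)/\sigma,\qquad T=U/V,\qquad R_0=E[U^2]=E^*[T^2].$$

By Kubokawa's theorem, the minimax estimators form the convex set

$$\mathcal D=\{\hat\mu\mid R(\theta,\hat\mu)\le R_0\text{ for all }\theta\in C\}.$$

By (A1) and equivariance, $(U,V)$ falls in every open rectangle of $\mathbb R\times(0,\infty)$ with positive probability. By (A1) and Fatou's lemma, every risk function is lower semicontinuous in $\theta$.

If $\sigma$ were known, the best location-equivariant estimator would be $\hat\mu^U-\sigma E[U\mid V,\boldsymbol A]$. Its risk is

$$R_1=R_0-E\big[\{E[U\mid V,\boldsymbol A]\}^2\big].$$

Hence $R_1<R_0$ unless $E[U\mid V,\boldsymbol A]=0$ a.s.

We shall compare two functions of the parameter with their sample versions. Define

$$r=|\mu|+\sigma,\qquad w=\frac\sigma r=\frac1{1+\lambda},\qquad \hat r=|M|+S,\qquad \hat w=\frac S{\hat r}=\frac V{|\lambda+U_0|+V},$$

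and $N=1+(1+|U_0|+V)(1+1/V)$. Since $|r-\hat r|\le(N-1)\min(\sigma,S)$,

$$
N^{-1}\le r/\hat r\le N,\qquad \hat w\le N^2w,\qquad |\log(r/\hat r)|\le\min(\log N,\ \hat wN^2).\tag{2.2}
$$

The last bound uses $|\log(r/\hat r)|\le|r-\hat r|/\min(r,\hat r)$. We also have

$$
E^*\big[\,|T|^{11/5}+N+V^2+V^{-2}\big]<\infty .\tag{2.3}
$$

For the last three terms this is immediate from (A2). For the first, Jensen's and Hölder's inequalities give
$$E^*|T|^{11/5}\le K\,E[|U_0|^{11/5}V^{-1/5}]\le K(EU_0^4)^{11/20}(EV^{-4/9})^{9/20}<\infty .$$

### 2.2. Rates of improvement

**Lemma 2.1.** *Consider the statement that there are an estimator $\hat\mu_\gamma$ and a constant $c_\gamma>0$ with*

$$
R_0-R(\theta,\hat\mu_\gamma)\ge c_\gamma w^\gamma\quad\text{for all }\theta\in C.\tag{2.4}
$$

*(a) If $R_1<R_0$, it holds for every sufficiently small $\gamma>0$.*

*(b) It always holds for $\gamma=2$.*

**Proof.** For a statistic $k$,
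$$R_0-R(\theta,\hat\mu^U-\varepsilon Sk)=2\varepsilon E^*[Tk]-\varepsilon^2E^*[k^2].$$
Since $\varepsilon>0$ may be taken small, it suffices to find $k$ such that

$$
E^*[Tk]\ge cw^\gamma,\qquad E^*[k^2]\le Kw^\gamma\qquad(\lambda\ge0).\tag{2.5}
$$

(a) By assumption, $E^*[T\mid V,\boldsymbol A]=E[U\mid V,\boldsymbol A]/V$ is not a.s. zero. Hence the signed measure $E^*[T\,I(\boldsymbol A\in B)I(\log V\in\cdot\,)]$ is nonzero for some Borel set $B$. Its Laplace transform $E^*[T\,I(\boldsymbol A\in B)V^z]$ is analytic for $|\mathrm{Re}\,z|<1$ by (2.3), and is not identically zero. It therefore has no zero in some interval $(0,\gamma_1)$ with $\gamma_1\le1/4$.

Fix $\gamma\in(0,\gamma_1)$. Then $m(\boldsymbol A)=E^*[TV^\gamma\mid\boldsymbol A]$ is not a.s. zero. Put

$$k_1=\hat w^\gamma\operatorname{sign}m(\boldsymbol A),\qquad k_2=-I(\hat\mu^U<0).$$

As $\lambda\to\infty$, we have $\hat w/w\to V$. By (2.2), (2.3) and dominated convergence,
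$$w^{-\gamma}E^*[Tk_1]\to E^*|m(\boldsymbol A)|>0 .$$
So there is $\Lambda$ such that $E^*[Tk_1]\ge cw^\gamma$ for $\lambda\ge\Lambda$. For all $\lambda$ we have $E^*[Tk_1]\ge-E^*|T|$.

The restriction on $\mu$ makes up for the possible loss on $[0,\Lambda]$. Indeed, for $\lambda\ge0$,
$$E^*[Tk_2]=E^*[\,|T|\,I(U<-\lambda)],$$
which is positive and nonincreasing in $\lambda$. Thus $k=k_1+bk_2$ satisfies the first inequality of (2.5) for a large constant $b$. The second follows from
$$E^*[k_1^2]\le w^{2\gamma}E^*[N^{4\gamma}],\qquad E^*[k_2^2]\le w\,E^*[1+|T|V].$$

(b) Since $w\le1$, part (a) leaves only the case $E[U\mid V,\boldsymbol A]=0$. Then $U=U_0-E[U_0\mid V,\boldsymbol A]$, so that $EU^4<\infty$. Let $h(t)=1/(1+t_+)$, where $t_+=\max(t,0)$, and take $k=-h(\hat\mu^U/S)$. Because $E[U\mid V]=0$,

$$E^*[Tk]=E\Big[UV\Big\{h\Big(\frac\lambda V\Big)-h\Big(\frac{\lambda+U}V\Big)\Big\}\Big].$$

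The integrand is nonnegative, and it is at least $w^2/8$ when $U,V\in[1,2]$. This gives the first inequality of (2.5).

Next, $1+\lambda\le1+|U|+(\lambda+U)_+$ implies $(1+\lambda)|k|\le1+|U|+V$. Hence $E^*[k^2]\le w^2E[V^2(1+|U|+V)^2]\le Kw^2$. ∎

For a nonzero finite measure $\pi$ with compact support in $C$, define

$$J(\pi)=\int\{R_0-R(\theta,\hat\mu^\pi)\}\,\mathrm d\pi=\sup_{\hat\mu}\int\{R_0-R(\theta,\hat\mu)\}\,\mathrm d\pi .$$

Whenever (2.4) holds, every such $\pi$ satisfies

$$
c_\gamma\int w^\gamma\,\mathrm d\pi\le J(\pi)<\infty .\tag{2.6}
$$

### 2.3. A class of admissible minimax estimators

**Theorem 2.1.** *Assume (A1)–(A3), and let $\pi_0$ be a probability measure with compact support in $C$. There is an a.e. unique estimator $\hat\mu[\pi_0]$ minimizing $\int R(\theta,\hat\mu)\,\mathrm d\pi_0$ over $\mathcal D$. It is admissible and minimax on $C$ and dominates $\hat\mu^U$. It is the generalized Bayes estimator (2.1) for a prior $\pi\ge\pi_0$ on $C$ with $\int w^2\,\mathrm d\pi<\infty$.*

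**Proof.** Let $\theta_1,\theta_2,\dots$ be dense in $C$, and fix $j$. For $\boldsymbol t\in[0,\infty)^j$, let $\pi(\boldsymbol t)$ be $\pi_0$ plus masses $t_i$ at $\theta_i$, $i\le j$. Put

$$\Phi(\boldsymbol t)=J(\pi(\boldsymbol t)),\qquad g_i(\boldsymbol t)=R_0-R(\theta_i,\hat\mu^{\pi(\boldsymbol t)}).$$

The estimators $\hat\mu^{\pi(\boldsymbol t)}$ are uniformly bounded and pointwise continuous in $\boldsymbol t$, so $\boldsymbol g=(g_1,\dots,g_j)$ is continuous. The expression of $J$ as a supremum gives

$$\boldsymbol g(\boldsymbol t)\cdot(\boldsymbol t'-\boldsymbol t)\le\Phi(\boldsymbol t')-\Phi(\boldsymbol t)\le\boldsymbol g(\boldsymbol t')\cdot(\boldsymbol t'-\boldsymbol t).$$

Hence $\Phi$ is convex and differentiable with gradient $\boldsymbol g$. By (2.6) with $\gamma=2$, it tends to infinity with $\|\boldsymbol t\|$, so it has a minimizer. There, $g_i\ge0$ and $t_ig_i=0$ for all $i\le j$.

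Write $\pi_j=\pi_0+\nu_j$ for the minimizing measure and $\hat\mu_j$ for its Bayes estimator. We have shown that

$$
R(\theta_i,\hat\mu_j)\le R_0\quad(i\le j),\qquad R(\theta,\hat\mu_j)=R_0\quad\text{on the support of }\nu_j .\tag{2.7}
$$

Consequently, for every $\hat\mu\in\mathcal D$,

$$
\int\{R(\theta,\hat\mu)-R(\theta,\hat\mu_j)\}\,\mathrm d\pi_0\ge\int\{R(\theta,\hat\mu)-R(\theta,\hat\mu_j)\}\,\mathrm d\pi_j\ge0 .\tag{2.8}
$$

Moreover, (2.7) gives $J(\pi_j)\le R_0$, so that $\int w^2\,\mathrm d\pi_j\le R_0/c_2$. Along a subsequence, $w^2\pi_j$ converges to a finite measure $w^2\pi$, with $\pi\ge\pi_0$, when tested against continuous functions vanishing at infinity on $C$.

By (A3), for almost every $\boldsymbol x$,

$$
f\Big(\frac{\boldsymbol x-\mu}\sigma\Big)\le K_{\boldsymbol x}\Big(\frac\sigma{1+r}\Big)^{n+5}.\tag{2.9}
$$

Both integrands in (2.1), divided by $w^2$, are therefore at most $K_{\boldsymbol x}\sigma(1+r)^{-n-2}$. This bound tends to zero as $\sigma\to0$ or $r\to\infty$. It follows that $\hat\mu_j\to\hat\mu^\pi$ a.e. along the subsequence.

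Fatou's lemma and (2.7) give $R(\theta_i,\hat\mu^\pi)\le R_0$ for all $i$, and lower semicontinuity gives $\hat\mu^\pi\in\mathcal D$. Fatou's lemma and (2.8) show that $\hat\mu^\pi$ minimizes the $\pi_0$-risk over $\mathcal D$. The minimum is below $R_0$ by Lemma 2.1(b), so $\hat\mu^\pi$ dominates $\hat\mu^U$.

The minimizer is a.e. unique, because the loss is strictly convex and $f>0$. An estimator whose risk is nowhere larger on $C$ would be another minimizer. This proves admissibility. ∎

The following application of the separation argument of Stein (1955) shows that this class is large.

**Proposition 2.1.** *Under (A1)–(A3), every admissible minimax estimator $\hat\mu$ on $C$ is the a.e. limit of a sequence of estimators of the form $\hat\mu[\pi_0]$.*

**Proof.** Fix $\theta_0=(\mu_0,\sigma_0)\in C$ and $\varepsilon>0$. Each $R(\theta,\cdot)$ is convex and, by Fatou's lemma, lower semicontinuous on $L^2(P_{\theta_0})$. For finite $F\subset C$ and $\eta>0$, the set of $\delta\in\mathcal D$ satisfying

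$$R(\theta_0,\delta)\le R(\theta_0,\hat\mu)-\varepsilon,\qquad R(\theta,\delta)\le R(\theta,\hat\mu)+\eta\quad(\theta\in F)$$

is thus weakly compact. These sets form a directed family, whose intersection is empty by admissibility. Hence one of them is empty.

For that $F$ and $\eta$, the infimum of $R(\theta_0,\delta)$ over $\delta\in\mathcal D$ under the constraints on $F$ is at least $R(\theta_0,\hat\mu)-\varepsilon$. The estimator $\hat\mu$ satisfies these constraints strictly. The Lagrange multiplier theorem for convex programs (Luenberger (1969), Section 8.3) therefore gives a finite measure $\nu$ on $F$ such that

$$R(\theta_0,\delta)+\int\{R(\theta,\delta)-R(\theta,\hat\mu)-\eta\}\,\mathrm d\nu\ge R(\theta_0,\hat\mu)-\varepsilon\qquad(\delta\in\mathcal D).$$

Let $\tau$ be $\nu$ plus a unit mass at $\theta_0$, and take $\delta=\hat\mu[\tau/\tau(C)]$. Since $\delta$ minimizes a quadratic functional over the convex set $\mathcal D$,

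$$\sigma_0^{-2}E_{\theta_0}[(\hat\mu-\delta)^2]\le\int\{R(\theta,\hat\mu)-R(\theta,\delta)\}\,\mathrm d\tau\le\varepsilon .$$

Let $\varepsilon\to0$ and pass to an a.e. convergent subsequence. ∎

**Example 2.1.** Let $X_1,\dots,X_n$ be independent $\mathcal N(\mu,\sigma^2)$ variables, with $a_0=c_0=0$ and $b_0>0$. We show that the prior $\mathrm d\mu\,\mathrm d\sigma/\sigma$ on $C$ does not give a minimax estimator.

Let $\hat\mu^m$ be the generalized Bayes estimator for the same density on $\{\mu\ge0,\ \sigma>0\}$. The risk difference computed in the proof of Theorem 3.2 of Kubokawa (2004) vanishes for $\hat\mu^m$ at $\mu=0$, so its risk there is $R_0$.

Put $s=\sigma/\sqrt n$ and $z=\bar X/s$. Given $\sigma$, the posterior mean of $\mu$ is $s\,m_1(z)$, where $m_i(z)$ is the $i$th moment of $\mathcal N(z,1)$ truncated to $(0,\infty)$. From $m_2=1+zm_1$ and $m_1'=m_2-m_1^2$, we get
$$\frac{\partial}{\partial s}\{s\,m_1(\bar X/s)\}=\{m_1(z)-z\}\,m_2(z)>0 .$$
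Conditioning the posterior on $\sigma\ge b_0$ therefore gives an estimator strictly larger than $\hat\mu^m>0$. Its risk at $\mu=0$ exceeds $R_0$. ∎

## 3. Proper Bayes Minimax Estimation

### 3.1. Finiteness of the prior

The bound $\int w^2\,\mathrm d\pi<\infty$ does not make $\pi$ finite. To strengthen it, we show that multiplying a prior by a small power of $r$ changes its Bayes estimator very little, uniformly over priors.

**Lemma 3.1.** *For every sufficiently small $\gamma>0$, there is a constant $K_\gamma$ with the following property. If $0<\beta\le\gamma$, if $\pi$ is a nonzero finite measure with compact support in $C$, and if $\mathrm d\pi'=r^\beta\,\mathrm d\pi$, then*

$$
\int\{R(\theta,\hat\mu^\pi)-R(\theta,\hat\mu^{\pi'})\}\,\mathrm d\pi'\le K_\gamma\beta^2\int w^\gamma\,\mathrm d\pi'.\tag{3.1}
$$

**Proof.** Constants in this proof do not depend on $\beta$ or $\pi$. Put $y=(\hat r/r)^\beta$ and $\xi=|\log(r/\hat r)|$. By (2.2),
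$$|y-1|\le\beta\xi N^\beta,\qquad \xi^2\le(\hat wN^2)^\gamma(\log N)^{2-\gamma}.$$
Hence

$$
y^{-1}\le N^\gamma,\qquad (y-1)^2\le K\beta^2\hat w^\gamma N^{5\gamma}.\tag{3.2}
$$

Let $E'$ denote posterior expectation under $\pi'$ in the weighted model, and let $m'$ be the corresponding marginal measure of $\boldsymbol X$. Since $\hat r$ depends only on the data,

$$\frac{\hat\mu^{\pi'}-\hat\mu^\pi}S=\frac{E'[yT]}{E'[y]}-E'[T]=\frac{\operatorname{Cov}'(y,T)}{E'[y]} .$$

Call this quantity $d$. The left side of (3.1) equals $\int d^2\,\mathrm dm'$. The Schwarz and Jensen inequalities and (3.2) give

$$d^2\le E'[T^2]\,E'[(y-1)^2]\,E'[y^{-2}]\le K\beta^2\hat w^\gamma E'[T^2]\,\{E'[N^{5\gamma}]\}^2 .$$

Using $ab\le a^{21/20}+b^{21}$ and Jensen's inequality again, we obtain

$$d^2\le K\beta^2E'\big[\hat w^\gamma\big(|T|^{21/10}+N^{210\gamma}\big)\big].$$

The right side is a single posterior expectation, so its integral against $m'$ may be computed by first conditioning on $\theta$. The law of $(T,N)$ is free of $\theta$, and $\hat w\le N^2w$. Therefore

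$$\int d^2\,\mathrm dm'\le K\beta^2\,E^*\big[|T|^{21/10}N^{2\gamma}+N^{212\gamma}\big]\int w^\gamma\,\mathrm d\pi'.$$

For $\gamma\le1/212$ the expectation is finite, by (2.3) and Hölder's inequality with exponents $22/21$ and $22$. ∎

**Theorem 3.1.** *Assume (A1)–(A3) and $R_1<R_0$. There is $\beta>0$ such that every prior $\pi$ constructed in Theorem 2.1 satisfies*
$$\int_C\sigma^\beta\,\mathrm d\pi<\infty .$$
*If $b_0>0$, every $\hat\mu[\pi_0]$ is therefore proper Bayes, admissible and minimax. In that case every admissible minimax estimator is an a.e. limit of proper Bayes minimax estimators.*

**Proof.** Fix $\gamma$ so small that Lemma 3.1 applies and (2.4) holds for all exponents in $(0,\gamma]$. Then choose $\beta\in(0,\gamma]$ with $K_\gamma\beta^2\le c_\gamma/2$.

Let $\pi_j=\pi_0+\nu_j$ and $\hat\mu_j$ be as in the proof of Theorem 2.1, and put $\mathrm d\pi_j'=r^\beta\,\mathrm d\pi_j$. Then

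$$J(\pi_j')=\int\{R_0-R(\theta,\hat\mu_j)\}\,r^\beta\,\mathrm d\pi_j+\int\{R(\theta,\hat\mu_j)-R(\theta,\hat\mu^{\pi_j'})\}\,\mathrm d\pi_j' .$$

By (2.7), $\nu_j$ contributes nothing to the first integral, which is thus at most $R_0\int r^\beta\,\mathrm d\pi_0$. By (3.1) and (2.6), the second integral is at most $J(\pi_j')/2$. Since $J(\pi_j')$ is finite,

$$J(\pi_j')\le2R_0\int r^\beta\,\mathrm d\pi_0 .$$

We now apply (2.6) a second time, with exponent $\beta$. As $wr=\sigma$,

$$\int\sigma^\beta\,\mathrm d\pi_j=\int w^\beta\,\mathrm d\pi_j'\le\frac{2R_0}{c_\beta}\int r^\beta\,\mathrm d\pi_0 .$$

This bound is free of $j$ and passes to the vague limit $\pi$. If $b_0>0$, then $\pi(C)\le b_0^{-\beta}\int\sigma^\beta\,\mathrm d\pi<\infty$. So $\hat\mu[\pi_0]$ is Bayes for the probability measure $\pi/\pi(C)$, with Bayes risk at most $R_0$. The last assertion follows from Proposition 2.1. ∎

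### 3.2. A characterization of the normal distribution

For random samples, the condition of Theorem 3.1 is also necessary, and it can be decided completely.

**Theorem 3.2.** *Let $n\ge3$, $b_0>0$ and $f(\boldsymbol z)=\prod_{i=1}^np(z_i)$. Assume that the density $p$ satisfies the following conditions:*

*(a) $p$ is positive and absolutely continuous, with $\int|p'(z)|\,\mathrm dz<\infty$;*

*(b) $p(z)\le K(1+|z|)^{-1-\alpha}$ for some $\alpha$ with $\alpha\lfloor n/2\rfloor>4$.*

*Then $\mu$ has a proper Bayes minimax estimator on $C$ if and only if $p$ is not a normal density with mean zero.*

**Proof.** We first verify the standing assumptions. Condition (A1) is clear.

For (A2), let $l=\lfloor n/2\rfloor$, $M=X_{(l)}$ and $S=X_{(n+1-l)}-X_{(l)}$, in terms of order statistics. If $|Z_{(l)}|$ or $|Z_{(n+1-l)}|$ exceeds $t$, then at least $l$ of the $|Z_i|$ do. This has probability $O(t^{-\alpha l})$, so the fourth moments are finite. Also $S(\boldsymbol Z)\ge\min_{i\ne j}|Z_i-Z_j|$, and each difference has a bounded density. Thus $E[S(\boldsymbol Z)^{-1/2}]<\infty$.

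For (A3), let $\boldsymbol x$ have distinct coordinates. For every $(u,v)$, at least $n-1$ indices satisfy $|u+vx_i|\ge c_{\boldsymbol x}(|u|+v)$. Hence
$$f(u+v\boldsymbol x)\le K_{\boldsymbol x}(1+|u|+v)^{-(n-1)(1+\alpha)}.$$
Since $n-1\ge3l/2$, we have $(n-1)(1+\alpha)>n+5$, as required.

*Sufficiency.* By Theorem 3.1, it is enough to show that $R_1=R_0$ forces $p$ to be centered normal. Define

$$G_j(\boldsymbol y)=\int u^j\prod_{i=1}^np(u+y_i)\,\mathrm du\qquad(j=0,1).$$

On the hyperplane $H=\{\sum y_i=0\}$, we have $E[\bar Z\mid\boldsymbol Z-\bar Z=\boldsymbol y]=G_1(\boldsymbol y)/G_0(\boldsymbol y)$. The function $G_0$ is positive and continuous. The function $G_1$ is continuously differentiable, with

$$\frac{\partial G_1}{\partial y_i}=\int p'(t)\,(t-y_i)\prod_{j\ne i}p(t+y_j-y_i)\,\mathrm dt,$$

because $p'$ is integrable while $p(t)$ and $tp(t)$ are bounded and continuous. Since $G_1$ is invariant under permutations, its gradient at $\boldsymbol 0$ is orthogonal to $H$.

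Suppose $R_1=R_0$. The residual vector $\boldsymbol Z-\bar Z$ carries the same information as $(V,\boldsymbol A)$, so
$$(G_1/G_0)(\boldsymbol Z-\bar Z)=\bar Z-\hat\mu^U(\boldsymbol Z)\quad\text{a.s.}$$
The right side is positively homogeneous of degree one. By continuity, so is $G_1/G_0$ on all of $H$. Thus $G_1(\boldsymbol 0)=0$, and for $\boldsymbol y\in H$,

$$\frac{G_1(\boldsymbol y)}{G_0(\boldsymbol y)}=\lim_{v\downarrow0}\frac{G_1(v\boldsymbol y)}{v\,G_0(v\boldsymbol y)}=0 .$$

Hence $\hat\mu^U=\bar X$ a.e. As $R_0<\infty$, the $Z_i$ have finite variance, and $E[\bar Z\mid\boldsymbol Z-\bar Z]=0$. Kagan, Linnik and Rao (1965) proved that, for $n\ge3$ independent identically distributed integrable variables, this identity holds only for a centered normal law.

*Necessity.* Let $p$ be centered normal, so that $\hat\mu^U=\bar X\sim\mathcal N(\mu,R_0\sigma^2)$. Suppose that $\hat\mu$ is minimax, with bias $B(\mu,\sigma)$. We use the information inequality as in Hodges and Lehmann (1951). For fixed $\sigma\ge b_0$, the bias is smooth in $\mu$, and

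$$B^2+R_0\sigma^2(1+B')^2\le R_0\sigma^2\qquad(\mu\ge c_0\sigma),$$

where $B'=\partial B/\partial\mu$. Thus $B'\le-B^2/(2R_0\sigma^2)$. If $B$ were negative at some point, it would remain negative to the right, with $(1/B)'\ge1/(2R_0\sigma^2)$. This is impossible on a half-line. So $B$ is nonnegative and nonincreasing in $\mu$ on $C$.

Suppose also that $\hat\mu$ is Bayes for a probability measure $\pi$ on $C$. Comparison with $\hat\mu+t$, $t\in\mathbb R$, gives $\int\sigma^{-2}B\,\mathrm d\pi=0$; the integrals involved are finite because $\sigma\ge b_0>0$. Hence $B(\mu_1,\sigma_1)=0$ at some point of $C$, and then $B(\mu,\sigma_1)=0$ for all $\mu\ge\mu_1$.

At such a point with $\mu>\mu_1$, we have $\operatorname{Cov}(\hat\mu,\bar X)=R_0\sigma_1^2(1+B')=R_0\sigma_1^2$. Therefore
$$E[(\hat\mu-\bar X)^2]=\operatorname{Var}(\hat\mu)-R_0\sigma_1^2\le0,$$
and $\hat\mu=\bar X$ a.e. But Lemma 2.1(b) gives an estimator with strictly smaller risk than $\bar X$ at every point of $C$. So $\bar X$ is not Bayes for $\pi$, a contradiction. ∎

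**Example 3.1.** Let $b_0>0$. Proper Bayes minimax estimators of $\mu$ exist for logistic, Laplace and extreme value errors when $n\ge3$. They exist for Student errors with $\alpha$ degrees of freedom when $n\ge3$ and $\alpha\lfloor n/2\rfloor>4$, which includes Cauchy samples with $n\ge10$. For $n\ge3$ they also exist when $p$ is normal with nonzero mean, that is, when the restricted parameter $\mu$ is a normal quantile other than the median. ∎

### 3.3. Proper Bayes minimax estimation of the scale

For the scale, no family needs to be excluded. Under the loss $L_s$, the best equivariant and generalized Bayes estimators are

$$\hat\sigma^U=\frac S{E[V\mid\boldsymbol A]},\qquad \hat\sigma^\pi(\boldsymbol x)=\frac{\int\sigma^{-n}f((\boldsymbol x-\mu)/\sigma)\,\mathrm d\pi}{\int\sigma^{-n-1}f((\boldsymbol x-\mu)/\sigma)\,\mathrm d\pi}.$$

In this subsection $R$ denotes the risk under $L_s$, and $R_0$ the constant risk of $\hat\sigma^U$, which is the minimax risk on $C$.

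**Theorem 3.3.** *Assume (A1)–(A3), and let $\pi_0$ be a probability measure with compact support in $C$. Among the minimax estimators of $\sigma$ under $L_s$, there is an a.e. unique one with the smallest $\pi_0$-risk. It is admissible, dominates $\hat\sigma^U$, and equals $\hat\sigma^\pi$ for a prior $\pi\ge\pi_0$ on $C$ with $\int\sigma^\beta\,\mathrm d\pi<\infty$ for some $\beta>0$. If $b_0>0$, it is proper Bayes.*

**Proof.** We establish the analogues of (2.3), (2.4) and (3.1) in turn.

*Step 1: moments.* Put $Q=\hat\sigma^U/\sigma=V/E[V\mid\boldsymbol A]$, so that $E[Q\mid\boldsymbol A]=1$. Hölder's and Jensen's inequalities give

$$E[Q^{6/5}\mid\boldsymbol A]\le\frac{E[V^2\mid\boldsymbol A]^{1/5}}{E[V\mid\boldsymbol A]^{2/5}}\le E[V^2\mid\boldsymbol A]^{1/5}E[V^{-1/2}\mid\boldsymbol A]^{4/5}$$

and $E[Q^{-1/3}]\le(EV^{-1/2})^{2/3}(EV)^{1/3}$. Together with the Schwarz inequality for $N^{1/4}$, these yield

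$$
E[Q^{6/5}+Q^{-1/3}+N^{1/4}]<\infty .\tag{3.3}
$$

*Step 2: (2.4) holds for all small $\gamma>0$.* If $|\varepsilon k|\le1/2$, then
$$R_0-R(\theta,\hat\sigma^U(1-\varepsilon k))\ge\varepsilon E[(Q-1)k]-\varepsilon^2E[k^2].$$
We therefore need a bounded statistic $k$ with $E[(Q-1)k]\ge cw^\gamma$ and $E[k^2]\le Kw^\gamma$.

Let $k_1=\hat w^\gamma$. By (2.2), (3.3) and dominated convergence, as $\lambda\to\infty$,
$$w^{-\gamma}E[(Q-1)k_1]\to E[\operatorname{Cov}(Q,V^\gamma\mid\boldsymbol A)]>0 .$$
The limit is positive because, given $\boldsymbol A$, both variables increase strictly with $V$. Thus $E[(Q-1)k_1]\ge cw^\gamma$ for all $\lambda$ beyond some $\Lambda$. For every $\lambda$, we have $E[(Q-1)k_1]\ge-2$ and $E[k_1^2]\le Kw^{2\gamma}$.

Given $\boldsymbol A=\boldsymbol a$, the pair $(U_0,V)$ has density $v^{n-2}f(u+v\boldsymbol a)/q(\boldsymbol a)$, where $q(\boldsymbol a)$ is a normalizing constant. The property in (A3) is invariant under location-scale changes of $\boldsymbol x$, so it holds for almost every value of $\boldsymbol A$. Choose a set $B$ with $P(\boldsymbol A\in B)>0$ on which
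$$Q\le KV,\qquad f(u+v\boldsymbol a)/q(\boldsymbol a)\le K(1+|u|+v)^{-n-5}.$$
Then $g(u,v)=E[I(\boldsymbol A\in B)f(u+v\boldsymbol A)/q(\boldsymbol A)]$ is positive and continuous on $\mathbb R\times[0,\infty)$, and is at most $K(1+|u|)^{-n-5}$.

For $L\ge1$, put $k_2=-L^{n-1}I(\boldsymbol A\in B,\ M<-LS)$. The substitution $t=Lv$ gives

$$E[(Q-1)k_2]\ge I_0-\frac KLI_1,\qquad E[k_2^2]=L^{n-1}I_0,$$

where

$$I_j=\int_0^\infty\int_{-\infty}^{-\lambda-t}t^{n-2+j}g(u,t/L)\,\mathrm du\,\mathrm dt\qquad(j=0,1).$$

Uniformly in $L\ge1$, we have $0\le I_j\le Kw^4$. Restricting the integral to $t\le1$ and $-\Lambda-2\le u\le-\Lambda-1$ shows that $I_0\ge c'>0$ for $\lambda\le\Lambda$, also uniformly in $L\ge1$.

Take $k=k_1+(4/c')k_2$, and then take $L$ large. We get $E[(Q-1)k]\ge1$ for $\lambda\le\Lambda$, and $E[(Q-1)k]\ge(c/2)w^\gamma$ for $\lambda\ge\Lambda$. For this fixed $L$, the statistic $k$ is bounded and $E[k^2]\le Kw^\gamma$.

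*Step 3: (3.1) holds for all small $\gamma>0$.* Let $y$ be as in Lemma 3.1. Now let $E'$ denote the ordinary posterior expectation under $\pi'$, and put $E''[\,\cdot\,]=E'[Q\,\cdot\,]/E'[Q]$. The posterior loss of $\hat\sigma^\pi$ exceeds that of $\hat\sigma^{\pi'}$ by $L_s(\rho)$, where
$$\rho=\hat\sigma^\pi/\hat\sigma^{\pi'}=E'[y]/E''[y].$$
Since $L_s(\rho)\le L_s(\rho)+L_s(1/\rho)=(\rho-1)^2/\rho$, Jensen's inequality and (3.2) give

$$
\begin{aligned}
L_s(\rho)&\le2\{E'[(y-1)^2]+E''[(y-1)^2]\}\,E'[y^{-1}]\,E''[y^{-1}]\\
&\le K\beta^2\hat w^\gamma\max\{E'[N^{15\gamma}],\ E''[N^{15\gamma}]\}.
\end{aligned}
$$

Let $\eta=1/48$, $\gamma\le\eta/75$ and $G=(1+Q)N^\eta+Q^{-1/4}\ge1$. Clearly $E'[N^{15\gamma}]\le E'[G]$. Jensen's inequality gives $1/E'[Q]\le\{E'[Q^{-1/4}]\}^4$, and hence

$$E''[N^{15\gamma}]\le\Big\{\frac{E'[QN^\eta]}{E'[Q]}\Big\}^{15\gamma/\eta}\le\{E'[G]\}^{75\gamma/\eta}\le E'[G].$$

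Integrating over the marginal distribution, we obtain

$$\int\{R(\theta,\hat\sigma^\pi)-R(\theta,\hat\sigma^{\pi'})\}\,\mathrm d\pi'\le K\beta^2E[N^{2\gamma}G]\int w^\gamma\,\mathrm d\pi'.$$

The expectation is finite by (3.3) and Hölder's inequality.

*Step 4: conclusion.* Step 2 implies (2.6) for all small $\gamma$, and therefore also for $\gamma=2$. The other facts used in the proof of Theorem 2.1 hold here as well. The loss $L_s$ is nonnegative, continuous and strictly convex. Bayes estimators for priors on a fixed compact set lie in a fixed compact subset of $(0,\infty)$. By (2.9), both integrands defining $\hat\sigma^\pi$, divided by $w^2$, vanish at infinity on $C$.

That proof thus produces the required admissible minimax estimator $\hat\sigma^\pi$. With Steps 2 and 3 in place of Lemmas 2.1(a) and 3.1, the proof of Theorem 3.1 gives $\int\sigma^\beta\,\mathrm d\pi<\infty$. Hence $\pi$ is finite when $b_0>0$. ∎

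## REFERENCES

Agmon, S. (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton University Press, Princeton.

Brown, L.D. (1968). Inadmissibility of the usual estimators of scale parameters in problems with unknown location and scale parameters. *Ann. Math. Statist.*, **39**, 29–48.

Brown, L.D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.*, **42**, 855–903.

Farrell, R.H. (1964). Estimators of a location parameter in the absolutely continuous case. *Ann. Math. Statist.*, **35**, 949–998.

Hodges, J.L. and Lehmann, E.L. (1951). Some applications of the Cramér–Rao inequality. In *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 13–22. University of California Press, Berkeley.

Hodges, J.L. and Lehmann, E.L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.*, **23**, 396–407.

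Jafari Jozani, M., Marchand, É. and Strawderman, W.E. (2014). Estimation of a nonnegative location parameter with unknown scale. *Ann. Inst. Statist. Math.*, **66**, 811–832.

Kagan, A.M., Linnik, Yu.V. and Rao, C.R. (1965). On a characterization of the normal law based on a property of the sample average. *Sankhyā A*, **27**, 405–406.

Katz, M.W. (1961). Admissible and minimax estimates of parameters in truncated spaces. *Ann. Math. Statist.*, **32**, 136–142.

Kubokawa, T. (2004). Minimaxity in estimation of restricted parameters. *J. Japan Statist. Soc.*, **34**, 229–253.

Luenberger, D.G. (1969). *Optimization by Vector Space Methods.* Wiley, New York.

Marchand, É. and Strawderman, W.E. (2005). Improving on the minimum risk equivariant estimator of a location parameter which is constrained to an interval or a half-interval. *Ann. Inst. Statist. Math.*, **57**, 129–143.

Marchand, É. and Strawderman, W.E. (2012). A unified minimax result for restricted parameter spaces. *Bernoulli*, **18**, 635–643.

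Stein, C. (1955). A necessary and sufficient condition for admissibility. *Ann. Math. Statist.*, **26**, 518–522.

Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. *Ann. Inst. Statist. Math.*, **16**, 155–160.

Strawderman, W.E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Statist.*, **42**, 385–388.

Strawderman, W.E. (1972). On the existence of proper Bayes minimax estimators of the mean of a multivariate normal distribution. In *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, **1**, 51–55. University of California Press, Berkeley.

Zidek, J.V. (1971). Inadmissibility of a class of estimators of a normal quantile. *Ann. Math. Statist.*, **42**, 1444–1447.
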